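# Zeroth-Order Descent Is Differentially Private When Small Estimates Are Withheld: The Exact Cost of Adding No Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Can the random search directions of a zeroth-order method replace the noise that private optimization algorithms add? The known worst-case answer is negative, because an estimate built from function differences loses its randomness when the gradient vanishes. We show that it suffices to withhold some of the estimates. An agent transmits an estimate with probability proportional to its squared length, and never when the length is below a floor. The resulting method is differentially private for all datasets, for nonsmooth convex and for smooth nonconvex Lipschitz losses. It uses only values of the local empirical risks, with no added noise, clipping, or regularizer. In high dimension, it matches the variance and the privacy loss of the Gaussian mechanism up to a factor tending to one. We then determine, up to constant factors, the best accuracy of any protocol in which an agent with a zero objective stays silent. For convex losses, $K$ agents, $N$ records per agent, and dimension $P$, the normalized excess risk is $(\sqrt{P\log(1/\delta)/K}+\log(1/\delta))/(N\epsilon)$, and our method attains it. Added noise thus improves the rate only when $\delta=0$ or $K\gg P/\log(1/\delta)$.

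**Index Terms**—Differential privacy, distributed optimization, minimax rates, zeroth-order optimization methods.

## I. Introduction

Agents that learn a common model over a network exchange messages that depend on their private data. The usual protection is to add calibrated noise to every message. When the local objectives are black boxes, however, the messages are already random, since gradients must be estimated from function values along random directions.

Gratton, Venkategowda, Arablouei, and Werner [1] proposed that this randomness can provide differential privacy by itself, at an accuracy no worse than that of added noise. The same question was later raised for the fine-tuning of language models [2], [3].

The difficulty is that the error of a zeroth-order estimate is proportional to the gradient being estimated. It hides one record well when the gradient is large, and not at all when the gradient is zero. Optimization drives gradients toward zero, so this case cannot be assumed away. In this paper, we resolve it and determine what it costs.

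### A. Related Work

The analysis in [1] approximates the estimator by a Gaussian vector and calibrates privacy with an upper bound on its variance. It does not account for the approximation error or for the dependence of the covariance on the data. Gupta, Razaviyayn, and Sharan [4] prove that projected zeroth-order descent from a fixed point is not differentially private. Their argument uses the fact that the standard estimators are *zero-preserving*: they return zero on the zero function. They conclude that these algorithms need additive noise, and ask whether lower bounds extend to other algorithms.

The positive results closest to ours are conditional. Hu et al. [5] show that multiplying a unit vector by a Wishart matrix is private if neighboring inputs are aligned. This is the directional-derivative limit of our plain estimator, and our Lemmas 2 and 3 are related to their calculation. Wang and Tang [6] prove privacy for the directional-derivative limit of a distributed method, provided that neighboring gradients are close relative to their size. A similar relative condition appears in [7]. These conditions fail near a stationary point.

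Several ideas that we use have precedents. Random projections are private for well-conditioned data [8]. Added noise that scales with the gradient is studied in [9], [10]. Declining to answer on unsafe inputs underlies propose-test-release [11] and thresholded histograms [12], where thresholds of order $\log(1/\delta)/\epsilon$ also arise. Norm-dependent client sampling is used to save communication in [13]. Our credit rule is a form of privacy filter [14].

With added noise, optimal rates for convex empirical risk minimization (ERM) are given in [15] for one agent and in [16] for a class of multi-agent protocols. One of our two lower bounds combines the theorem of Steinke and Ullman [17] with a conditional independence argument in the style of [18].

### B. Contributions

The main idea is as follows. Let the gradient have norm $G$ and sensitivity $\Delta$. A suitable estimate from $J\ll P$ directions has squared privacy leakage about $J\Delta^2/G^2$ and second moment about $PG^2/J$. Suppose that it is sent with probability $G^2/\Lambda^2$ and reweighted to remove the bias. The two quantities become $J\Delta^2/\Lambda^2$ and $P\Lambda^2/J$. They no longer depend on $G$, and they are the values for added Gaussian noise of variance $\Lambda^2/J$.

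We turn this calculation into an algorithm, called censored zeroth-order descent (C-ZOD), and prove the following.

- One censored estimate matches the Gaussian mechanism, including the leading constant, at all gradients (Theorem 1).
- The whole transcript is $(\epsilon,\delta)$-differentially private. This holds for actual finite differences and needs no lower bound on the gradients (Theorem 2).
- For one agent, censoring the standard estimator, to which the impossibility result of [4] applies, gives the optimal rate of private convex ERM. A variant also gains the optimal factor $\sqrt K$ in a network of $K=O(P/\log(1/\delta))$ agents (Theorem 3).
- No zero-preserving protocol has a better rate than C-ZOD, for any $K$, whatever its oracle or its pattern of interaction (Theorem 4).

### C. Paper Organization

Section II states the problem and Section III gives the algorithm. Sections IV and V treat privacy and convergence. Section VI gives the lower bounds, and Section VII concludes. The longer proofs are in the appendices.

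### D. Mathematical Notations

Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $a_+=\max\{a,0\}$. We write $\chi_n$ for the norm of a standard Gaussian vector in $\mathbb R^n$. Its mean $m_n$ satisfies $n-1\le m_n^2\le n$. The positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. Gaussian concentration refers to the bound $e^{-t^2/2}$ on each tail of a centered $1$-Lipschitz function of a standard Gaussian vector.

## II. System Model

A connected network has $K$ agents. Agent $k$ holds records $z_{k,1},\dots,z_{k,N}$. The agents wish to minimize

$$f(\boldsymbol\beta)=\frac1K\sum_{k=1}^K f_k(\boldsymbol\beta),\qquad f_k(\boldsymbol\beta)=\frac1N\sum_{j=1}^N\ell(\boldsymbol\beta;z_{k,j})$$

over a closed convex set $\mathcal W\subseteq\mathbb R^P$. Agent $k$ can evaluate $f_k$ at any point. It needs neither derivatives nor the losses of individual records.

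*Assumption 1:* Each $\ell(\cdot;z)$ is $L$-Lipschitz on $\mathbb R^P$.

*Assumption 2:* For some $H\ge0$, each $\ell(\cdot;z)+\frac H2\|\cdot\|^2$ is convex.

Assumption 2 covers all convex losses, with $H=0$, and all losses with an $H$-Lipschitz gradient. By Assumption 1, replacing one record changes $\nabla f_k$ almost everywhere by at most

$$\Delta=2L/N.$$

A *protocol* runs for finitely many rounds. In each round, every agent sends a message that depends on its data, its private coins, public coins, and earlier messages. The *transcript* $\Pi$ consists of all messages and public coins. The adversary sees the transcript, and the output is a function of it.

**Definition 1.** A protocol is $(\epsilon,\delta)$-differentially private if
$$\Pr[\Pi(\mathcal D)\in\mathcal O]\le e^\epsilon\Pr[\Pi(\mathcal D')\in\mathcal O]+\delta$$
for all events $\mathcal O$ and all network datasets $\mathcal D,\mathcal D'$ that differ in one record.

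**Definition 2.** A protocol is *zero-preserving* if an agent with $f_k\equiv0$ sends only the null symbol $\bot$, whatever it receives.

Definition 2 extends the first condition of [4, Definition 3.1] to protocols. It holds for methods that exchange the usual finite-difference estimates, with $\bot$ standing for the zero vector. It fails when independent noise is added to every message.

## III. Censored Zeroth-Order Descent

### A. Zeroth-Order Method

Fix an even integer $J\ge4$ and radii $u_1,u_2>0$. At a point $\boldsymbol\beta$, agent $k$ draws independent standard Gaussian vectors $\boldsymbol\nu_0,\boldsymbol\nu_1,\dots$ and forms the two-point estimate [19], [20]

$$\mathbf x=\boldsymbol\beta+u_1\boldsymbol\nu_0,\qquad D(\boldsymbol\nu)=\frac{f_k(\mathbf x+u_2\boldsymbol\nu)-f_k(\mathbf x)}{u_2},\qquad \mathbf h=\frac1J\sum_{j=1}^J D(\boldsymbol\nu_j)\boldsymbol\nu_j .$$

Its direction is $\mathbf e=\mathbf h/\|\mathbf h\|$, taken to be a fixed unit vector if $\mathbf h=\mathbf 0$. We consider two choices of the length $s$ and of a normalizing constant $\kappa$.

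- The *plain* estimator has $s=\|\mathbf h\|$ and $\kappa=1$. We use it only with $J\ge P$.
- The *split* estimator measures the length along fresh directions:

$$s^2=\frac2J\sum_{j=J+1}^{3J/2}D(\boldsymbol\nu_j)^2,\qquad \kappa=\frac{\sqrt{J/2}\;m_{J+P-1}}{m_{J/2}\,m_J},\qquad\text{so that}\quad \kappa^2\le\frac{P+J}{J-3}. \tag{1}$$

### B. Censoring

Let $\Lambda>0$ be a scale and $\tau>0$ a floor. The agent draws $U$ uniformly from $[0,1]$. It sends $(s,\mathbf e)$ if

$$s\ge\max\{\tau,\Lambda\sqrt U\}, \tag{2}$$

and sends $\bot$ otherwise. A transmitted estimate is not altered in any way. The receivers divide it by its transmission probability and use

$$\mathbf g=\kappa\max\{s,\Lambda^2/s\}\,\mathbf e, \tag{3}$$

with $\mathbf g=\mathbf 0$ for the message $\bot$.

### C. Distributed Algorithm

Short estimates leak the most. Each agent therefore keeps a credit, pays $\Lambda^2/s^2$ per transmission, and never spends more than half of what it has.

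**Algorithm 1 (C-ZOD).** Fix $\boldsymbol\beta^{(1)}\in\mathcal W$ and set $b_k^{(1)}=T$ for all $k$. For $t=1,\dots,T$, every agent $k$ does the following.

1. Compute $(s,\mathbf e)$ at $\boldsymbol\beta^{(t)}$.
2. Apply (2) with the floor $\tau_k^{(t)}=\Lambda\sqrt{2/b_k^{(t)}}$.
3. Set $b_k^{(t+1)}=b_k^{(t)}+2-\Lambda^2/s^2$ after a transmission, and $b_k^{(t+1)}=b_k^{(t)}+2$ otherwise.
4. Relay messages to the neighbors until all are known, and form the average $\bar{\mathbf g}^{(t)}$ of the $K$ vectors (3).
5. Let $\boldsymbol\beta^{(t+1)}$ be the projection of $\boldsymbol\beta^{(t)}-\alpha\bar{\mathbf g}^{(t)}$ onto $\mathcal W$.

The algorithm is zero-preserving and needs no coordinator. The iterates and the credits are functions of the transcript. In every run,

$$0<b_k^{(t)}\le3T,\qquad \sum_{\text{transmissions of agent }k}\frac{\Lambda^2}{s^2}\le3T. \tag{4}$$

## IV. Intrinsic Differential Privacy Guarantee

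We use moments of the privacy loss [21], allowing an exceptional set as in [22]. A *part* of a probability measure $\mu$ with *defect* $\eta$ is a measure $\tilde\mu\le\mu$ of total mass at least $1-\eta$. For $\lambda\ge2$ and $\tilde\mu\ll\mu'$, define

$$\mathcal M_\lambda(\tilde\mu,\mu')=\int\Big(\frac{d\tilde\mu}{d\mu'}\Big)^{\lambda}d\mu'.$$

By Jensen's inequality, applying the same map to both measures cannot increase $\mathcal M_\lambda$. Adding $\mathcal N(\mathbf 0,\sigma^2\mathbf I_P)$ to two vectors at distance $\Delta$ gives

$$\mathcal M_\lambda=\exp\big(\lambda(\lambda-1)\Delta^2/(2\sigma^2)\big). \tag{5}$$

### A. Estimator Distribution

The gradient $\mathbf w=\nabla f_k(\mathbf x)$ exists almost surely. The *ideal* message is obtained by replacing $D(\boldsymbol\nu)$ with $\mathbf w^{\mathsf T}\boldsymbol\nu$. Numerical closeness of the two messages would not be enough for privacy, since small errors can carry information. We prove that they are close in total variation.

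**Lemma 1.** *Let $0<\xi\le1/15$, $\tau\ge\Delta$, and*

$$u_2\le\frac{\xi^5\Delta}{3L/u_1+6H}. \tag{6}$$

*The actual and ideal messages can be coupled, with the same $\mathbf x$ and $U$, so that they differ with probability at most $15JP\xi$.*

*Proof.* See Appendix A.

The next three statements concern ideal messages at a fixed $\mathbf w$. Let $\mu_{\mathbf w}$ be the law of $(s,\mathbf e)$ before censoring.

**Lemma 2.** *For $\mathbf w\ne\mathbf 0$, the direction $\mathbf e$ is distributed as $\mathbf y/\|\mathbf y\|$, where $\mathbf y$ has density proportional to*

$$(\mathbf w^{\mathsf T}\mathbf y/\|\mathbf w\|)_+^{J-1}\,e^{-\|\mathbf y\|^2/2}. \tag{7}$$

*Given $\mathbf e$, the length is distributed as*

$$s^2=\frac2J\|\mathbf w\|^2\chi^2_{J/2}\quad\text{(split)},\qquad s=\frac1J(\mathbf w^{\mathsf T}\mathbf e)\,\chi^2_{J+P-1}\quad\text{(plain)}. \tag{8}$$

*Moreover, for all $\|\mathbf w\|\le\Lambda/3$,*

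$$\mathbb Es^2\le3\|\mathbf w\|^2,\quad \|\mathbb E\mathbf g\|\le2\|\mathbf w\|,\quad \|\mathbb E\mathbf g-\mathbf w\|\le2\tau,\quad \mathbb E\|\mathbf g\|^2\le2\kappa^2\Lambda^2 .$$

*For the split estimator, the last factor $2$ can be replaced by $1+2/\sqrt J$.*

*Proof.* See Appendix B.

Equation (8) explains the split estimator. The plain estimator reveals $\mathbf w^{\mathsf T}\mathbf e$ to relative precision of order $(J+P)^{-1/2}$, however small $J$ is. Fresh directions remove this dependence on $P$.

### B. Relative Sensitivity

**Lemma 3.** *Fix $\zeta\in(0,1)$. Let $A=1+\zeta$ for the split estimator and $A=21$ for the plain estimator. There is $c=c(\zeta)>0$ such that the following hold for $J\ge1/c$.*

*(i) For every $\mathbf w$, we have $\mu_{\mathbf w}(s>A\|\mathbf w\|)\le e^{-cJ}$.*

*(ii) Let $\mathbf w,\mathbf w'\ne\mathbf 0$ and $\|\mathbf w-\mathbf w'\|\le r\min\{\|\mathbf w\|,\|\mathbf w'\|\}$. If $\lambda\ge2$ and $\lambda r\le c$, then $\mu_{\mathbf w}$ has a part $\tilde\mu$ with defect $2e^{-cJ}$ such that*
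$$\mathcal M_\lambda(\tilde\mu,\mu_{\mathbf w'})\le\exp(A\lambda^2Jr^2/2).$$

*Proof.* See Appendix C.

### C. Privacy of One Round

Censoring turns the relative bound of Lemma 3 into an absolute one.

**Theorem 1.** *For every $\zeta\in(0,1)$, there are $c,C>0$ with the following property. Use the split estimator with $J\ge C$, let $\lambda\ge2$ and $\tau\ge C\lambda\sqrt J\Delta$, and put $\sigma=\Lambda/\sqrt J$. Let $\mathcal L_{\mathbf w}$ be the joint law of the ideal message and $U$. For all $\mathbf w,\mathbf w'\in\mathbb R^P$ with $\|\mathbf w-\mathbf w'\|\le\Delta$, the law $\mathcal L_{\mathbf w}$ has a part $\tilde{\mathcal L}$ with defect $2e^{-cJ}$ such that*

$$\mathcal M_\lambda(\tilde{\mathcal L},\mathcal L_{\mathbf w'})\le\exp\Big((1+\zeta)\frac{\lambda^2\Delta^2}{2\sigma^2}\Big). \tag{9}$$

*Proof.* See Appendix D.

The gradients in Theorem 1 may vanish. The coin $U$ is public, so the search directions are the only secret randomness.

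By (1) and Lemma 2, for $\|\mathbf w\|\le\Lambda/3$,
$$\mathbb E\|\mathbf g\|^2\le\big(1+O(J^{-1/2})\big)(P+J)\sigma^2.$$
The Gaussian mechanism in (5) has total variance $P\sigma^2$. When $1\ll J\ll P$ and $\lambda\gg1$, the censored estimator therefore matches both its variance and its privacy loss to first order. The price is a bias of at most $2\tau$, which does not grow with $P$.

There is no conflict with [4], which also assumes that the output has no atom at nonzero gradients. Here, small gradients produce $\bot$ with overwhelming probability.

### D. Total Privacy Leakage

**Theorem 2.** *There is an absolute constant $C_0\ge2$ with the following property. Let $\epsilon\in(0,1]$, $\delta\in(0,1/4]$, and*

$$J\ge C_0\log(T/\delta),\qquad \Lambda\ge\max\Big\{3L,\ \frac{C_0\Delta\sqrt{JT\log(1/\delta)}}{\epsilon}\Big\}. \tag{10}$$

*Let (6) hold with $\xi=\delta/(120KTJP)$. Under Assumptions 1 and 2, Algorithm 1 is $(\epsilon,\delta)$-differentially private with either estimator.*

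*With the split estimator, one may instead fix the floor at $\tau=\Lambda\sqrt{\log(1/\delta)/T}$. The guarantee then holds even if all coins $U$ are published.*

*Proof.* See Appendix E.

The proof allows the points $\boldsymbol\beta^{(t)}$ to be any functions of the transcript. It thus covers other update rules, as well as collusion among all the other agents.

## V. Convergence Analysis

We first check that the credit rule keeps the floor low.

**Lemma 4.** *With actual or ideal messages, $\mathbb E(\tau_k^{(t)})^2\le2\Lambda^2/T$ for all $k$ and $t$.*

*Proof.* Condition on the past. Let $b$ be the current credit and $d$ the next payment. By (2), $0\le d\le b/2$ and $\mathbb Ed\le1$. Hence
$$\mathbb E\frac1{b+2-d}\le\frac1{b+2}+\frac{2\,\mathbb Ed}{(b+2)^2}\le\frac1b .$$
So $1/b_k^{(t)}$ is a supermartingale that starts at $1/T$. ∎

From now on, let $\epsilon\in(0,1]$ and $0<\delta\le\min\{1/256,(KN)^{-2}\}$. Define

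$$\varrho_K=\frac1{N\epsilon}\left(\sqrt{\frac{P\log(1/\delta)}K}+\log(1/\delta)\right).$$

For the split estimator, let $J$ be the smallest even integer above $2C_0\log(1/\delta)$, and put $\varrho=\varrho_K$. For the plain estimator, let $J$ be the smallest even integer above $P+2C_0\log(1/\delta)$, and put $\varrho=\varrho_1$. In both cases, set

$$T=\Big\lceil\frac{N^2\epsilon^2}{J\log(1/\delta)}\Big\rceil,\qquad \Lambda=\frac{C_0\Delta\sqrt{JT\log(1/\delta)}}\epsilon,\qquad V=\Lambda\sqrt{1+\frac{2\kappa^2}K},$$

and choose $u_2$ as in Theorem 2. Since $T\le N^2\le1/\delta$ and $\Lambda\ge2C_0L$, condition (10) holds.

**Theorem 3.** *With these parameters, Algorithm 1 is $(\epsilon,\delta)$-differentially private and satisfies the following.*

*(a) Let the losses be convex and let $\mathcal W$ have diameter $R$. Take $\alpha=R/(V\sqrt T)$ and $u_1=R\varrho/\sqrt P$. Then $\hat{\boldsymbol\beta}=\frac1T\sum_{t=1}^T\boldsymbol\beta^{(t)}$ satisfies*
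$$\mathbb Ef(\hat{\boldsymbol\beta})-\min_{\mathcal W}f\le CLR\varrho .$$

*(b) Let the losses have $H$-Lipschitz gradients, with $H>0$. Let $\mathcal W=\mathbb R^P$ and $f(\boldsymbol\beta^{(1)})-\inf f\le F$. Take $\alpha=\sqrt{2F/(HV^2T)}$ and $u_1=L\varrho/(H\sqrt P)$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\boldsymbol\beta^{(t)})\|^2\le C\big(\sqrt{HF}\,L\varrho+L^2\varrho^2\big).$$

*For the split estimator with a fixed floor and public coins, the bounds hold with the last term $\log(1/\delta)$ of $\varrho_K$ replaced by $\log^{3/2}(1/\delta)$.*

*Proof.* See Appendix F.

Each agent makes $O(Q+J)$ function evaluations, where $Q=N^2\epsilon^2/\log(1/\delta)$. The first term of $\varrho_K$ equals $\sqrt{P/(KQ)}$. This is the standard rate of nonprivate two-point methods with $KQ$ queries [19].

## VI. Lower Bounds

In this section, $\mathcal W$ is the centered ball of diameter $R$, and a record may specify any convex $L$-Lipschitz loss. The *risk* of a protocol with output $\hat{\boldsymbol\beta}\in\mathcal W$ is the supremum over datasets of $\mathbb Ef(\hat{\boldsymbol\beta})-\min_{\mathcal W}f$. Local computation is unrestricted.

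**Theorem 4.** *Let $\epsilon,\delta$ be as in Section V and let $N\epsilon\ge\sqrt{P\log(1/\delta)}+\log(1/\delta)$.*

*(a) Every zero-preserving $(\epsilon,\delta)$-differentially private protocol has risk at least $cLR\log(1/\delta)/(N\epsilon)$.*

*(b) If $P\ge C\log(1/\delta)$, every $(\epsilon,\delta)$-differentially private protocol has risk at least $cLR\sqrt{P\log(1/\delta)/K}/(N\epsilon)$.*

*In addition, for all $N$, $K$, and $\epsilon$, every zero-preserving $(\epsilon,0)$-differentially private protocol has risk at least $LR/2$.*

*Proof.* See Appendix G.

**Corollary 1.** *Under the conditions of Theorem 4, the minimax risk of zero-preserving private protocols is $\Theta(LR\varrho_K)$, and C-ZOD attains it. If $P\ge C\log(1/\delta)$, its ratio to the minimax risk of all private protocols is*

$$\Theta\Big(1+\sqrt{K\log(1/\delta)/P}\Big).$$

*Proof.* Combine Theorems 3(a) and 4. When $P<C\log(1/\delta)$, the second term of $\varrho_K$ dominates up to a constant, so Theorem 4(a) suffices.

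For unrestricted protocols, let every agent add Gaussian noise with $\sigma=C\Delta\sqrt{T\log(1/\delta)}/\epsilon$ to a subgradient. This is private by (5) and composition. Projected descent has risk at most $R\sqrt{(L^2+P\sigma^2/K)/T}$, which matches Theorem 4(b) for large $T$. ∎

## VII. Conclusion

The randomness of two-point estimates is enough for rate-optimal private ERM, provided that agents withhold some short estimates. The obstruction identified in [4] has an exact cost. It rules out pure differential privacy, and otherwise adds the dimension-free term $LR\log(1/\delta)/(N\epsilon)$ to the risk. The proposal of [1] can therefore be realized at no loss in rate precisely when $K=O(P/\log(1/\delta))$. By Theorem 4(b), it cannot improve on the worst-case rate of added noise.

The guarantees assume a known Lipschitz bound and exact function values. The radius $u_2$ is polynomially small in $\delta$, and the constants have not been optimized. We have not studied finite-precision implementations.

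## Appendix A: Proof of Lemma 1

Write a search direction as $\boldsymbol\nu=\rho\mathbf v$, where $\rho\sim\chi_P$ and $\mathbf v$ is an independent uniform unit vector. Put $\bar\rho=\xi^{-1/2}$, $\bar t=u_2\bar\rho$, and $G_0=\xi\Delta/3$.

*Oscillation of the slope.* Let $\varphi(t)$ be the right derivative of $t\mapsto f_k(\mathbf x+t\mathbf v)$. Then $\varphi(0)=\mathbf w^{\mathsf T}\mathbf v$, $|\varphi|\le L$, and $\varphi(t)+Ht$ is nondecreasing. Hence

$$\omega:=\sup_{0\le t\le\bar t}|\varphi(t)-\varphi(0)|\le\varphi(\bar t)-\varphi(0)+2H\bar t .$$

Given $\mathbf v$, the laws of $\mathbf x$ and $\mathbf x+\bar t\mathbf v$ are within $\bar t/(2u_1)$ in total variation. Together with (6), this gives
$$\mathbb E\omega\le\bar t(L/u_1+2H)\le\xi^3G_0.$$
Markov's inequality and the standard bound for a coordinate of a uniform unit vector yield

$$\Pr[\omega>\xi^2G_0]\le\xi,\qquad \Pr[\rho>\bar\rho]\le P\xi,\qquad \Pr\big[|\mathbf w^{\mathsf T}\mathbf v|<\xi\|\mathbf w\|\big]\le\sqrt P\,\xi. \tag{11}$$

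*Small gradients.* If $\|\mathbf w\|<G_0$, use the same directions for both messages. Suppose that no direction falls in the first two events of (11). Then both lengths are at most $2G_0\bar\rho^2<\Delta\le\tau$, and both messages equal $\bot$.

*Other gradients.* Let $\|\mathbf w\|\ge G_0$. Fix $(\mathbf x,\mathbf v)$ outside the first and third events of (11), so that $\omega\le\xi|\varphi(0)|$ and $\varphi(0)\ne0$. For $\rho\le\bar\rho$,

$$D(\rho\mathbf v)=\varphi(0)\,\rho\,a(\rho),\qquad a(\rho)=\frac1{u_2\rho}\int_0^{u_2\rho}\frac{\varphi(t)}{\varphi(0)}\,dt .$$

Extend $a$ as a constant beyond $\bar\rho$. Then $|a-1|\le\xi$, and $|\rho a'|\le2\xi$ almost everywhere.

For a direction with index $j\le J$, put $\tilde\rho=\rho\sqrt{a(\rho)}$. For $j>J$, put $\tilde\rho=\rho\,a(\rho)$. With $\tilde{\boldsymbol\nu}=\tilde\rho\mathbf v$ and $\rho\le\bar\rho$, we obtain the respective identities

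$$D(\boldsymbol\nu)\boldsymbol\nu=(\mathbf w^{\mathsf T}\tilde{\boldsymbol\nu})\tilde{\boldsymbol\nu},\qquad D(\boldsymbol\nu)=\mathbf w^{\mathsf T}\tilde{\boldsymbol\nu}. \tag{12}$$

In both cases, $|\tilde\rho/\rho-1|\le\xi$ and $|d\log\tilde\rho/d\log\rho-1|\le4\xi$. Thus $\rho\mapsto\tilde\rho$ is an increasing, locally bi-Lipschitz bijection of $(0,\infty)$. If $p$ is the density of $\chi_P$, then

$$\frac{p(\tilde\rho)}{p(\rho)}\frac{d\tilde\rho}{d\rho}\ge(1-\xi)^P(1-4\xi)e^{-3\xi\rho^2/2}\ge1-\big(P+4+\tfrac32\rho^2\big)\xi .$$

Since $\mathbb E\rho^2=P$, the law of $\tilde\rho$ is within $7P\xi$ of that of $\chi_P$ in total variation.

Couple $\tilde\rho$ maximally with a variable $\rho^*\sim\chi_P$. For the excluded pairs $(\mathbf x,\mathbf v)$, take $\rho^*=\rho$. Then $\rho^*\mathbf v$ is standard Gaussian given $\mathbf x$, and we use it as the ideal direction. Do this independently for all directions given $\mathbf x$.

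By (11) and (12), the actual and ideal contributions of one direction agree outside an event of probability at most $10P\xi$. The same exceptional events cover the case of small gradients. There are at most $3J/2$ directions. ∎

## Appendix B: Proof of Lemma 2

Let $\hat{\mathbf w}=\mathbf w/\|\mathbf w\|$. Write $\boldsymbol\nu_j=a_j\hat{\mathbf w}+\boldsymbol\nu_j^\perp$ and $X^2=\sum_{j\le J}a_j^2$. Then $\sum_{j\le J}a_j\boldsymbol\nu_j^\perp=X\mathbf z$, where $\mathbf z$ is standard Gaussian on $\hat{\mathbf w}^\perp$ and independent of $X\sim\chi_J$. With $\mathbf y=X\hat{\mathbf w}+\mathbf z$,

$$J\mathbf h=\|\mathbf w\|X\mathbf y=(\mathbf w^{\mathsf T}\mathbf y)\,\mathbf y .$$

The density of $X$ is proportional to $x^{J-1}e^{-x^2/2}$, which gives (7). This density factorizes in polar coordinates, so $\|\mathbf y\|\sim\chi_{J+P-1}$ is independent of $\mathbf e$. This proves (8) for the plain estimator. For the split estimator, (8) follows from the definition.

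The moment bounds are trivial for $\mathbf w=\mathbf 0$. Otherwise, averaging over $U$ gives

$$\mathbb E\mathbf g=\kappa\,\mathbb E[s\mathbf e\,\mathbf 1_{s\ge\tau}],\qquad \mathbb E\|\mathbf g\|^2\le\kappa^2\,\mathbb E\max\{s^2,\Lambda^2\}.$$

For the plain estimator, $\mathbb E[s\mathbf e]=\mathbf w$ and $\mathbb Es^2=(1+(P+1)/J)\|\mathbf w\|^2\le3\|\mathbf w\|^2$. All four bounds follow.

For the split estimator, $s$ and $\mathbf e$ are independent and $\mathbb Es^2=\|\mathbf w\|^2$. From $X=\|\mathbf y\|\,\hat{\mathbf w}^{\mathsf T}\mathbf e$ and symmetry, $\mathbb E\mathbf e=(m_J/m_{J+P-1})\hat{\mathbf w}$. Hence
$$\mathbb E\mathbf g=\mathbf w\,\mathbb E[s\mathbf 1_{s\ge\tau}]/\mathbb Es.$$
The two bounds on the mean follow because $\mathbb Es\ge\|\mathbf w\|/2$. Finally,
$$\mathbb E\max\{s^2,\Lambda^2\}\le\Lambda^2+\mathbb E\big|s^2-\|\mathbf w\|^2\big|\le\Lambda^2(1+2/\sqrt J).\qquad∎$$

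## Appendix C: Proof of Lemma 3

For the split estimator, Gaussian concentration bounds the probability in (i) by $e^{-\zeta^2J/4}$. For the plain estimator, $s\le\|\mathbf w\|\|\mathbf y\|^2/J$ and $\Pr[\|\mathbf y\|>2\sqrt J]\le e^{-J/6}$, since $P\le J$. This proves (i).

For (ii), generate $\mathbf y$ from (7), and then generate $s$ from (8) with an independent chi-square variable. It suffices to prove the bound for the pair $(\mathbf y,s)$.

Let $\theta$ be the angle between $\mathbf w$ and $\mathbf w'$, and let $r_1=|\|\mathbf w\|-\|\mathbf w'\||/\min\{\|\mathbf w\|,\|\mathbf w'\|\}$. The identity
$$\|\mathbf w-\mathbf w'\|^2=(\|\mathbf w\|-\|\mathbf w'\|)^2+4\|\mathbf w\|\|\mathbf w'\|\sin^2(\theta/2)$$
implies

$$r_1^2+\sin^2\theta\le r^2,\qquad \cos\theta\ge1-r^2/2. \tag{13}$$

*The exceptional set.* Put $\zeta_1=\zeta/10$ and $X'=\mathbf y^{\mathsf T}\mathbf w'/\|\mathbf w'\|$. Restrict to the event $X'\ge(1-\zeta_1)\sqrt J$. For the plain estimator, also require $\|\mathbf y\|\le2\sqrt J$.

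Under $\mathbf w$, the variable $X'$ is distributed as $\chi_J\cos\theta+Z\sin\theta$, with $Z$ an independent standard Gaussian. This is a $1$-Lipschitz function of a Gaussian vector. Its mean is at least $(1-\zeta_1/2)\sqrt J$ when $c$ is small. The defect is therefore at most $e^{-\zeta_1^2J/8}+e^{-J/6}\le2e^{-cJ}$.

*The direction.* Under $\mathbf w'$, we have $\hat{\mathbf w}^{\mathsf T}\mathbf y=X'\cos\theta+Z\sin\theta$, with $Z$ standard Gaussian and independent of $X'$. By (7) and $x\le e^{x-1}$, the likelihood ratio of $\mathbf y$ is

$$\Big(\cos\theta+\frac{Z\sin\theta}{X'}\Big)_+^{J-1}\le\exp\Big(\frac{(J-1)Z\sin\theta}{X'}\Big).$$

Integrating over $Z$, its $\lambda$th moment on the restricted event is at most

$$\exp\Big(\frac{\lambda^2J\sin^2\theta}{2(1-\zeta_1)^2}\Big). \tag{14}$$

*The length.* For the laws of $(1+a)\chi_n^2$ and $\chi_n^2$ with $\lambda|a|<1$, direct integration gives

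$$\log\mathcal M_\lambda=-\frac n2\Big[(\lambda-1)\log(1+a)+\log\big(1-(\lambda-1)a\big)\Big]\le\frac{n\lambda^2a^2}{4(1-\lambda|a|)}. \tag{15}$$

Here we used $-\log(1-x)\le x+x^2/(2(1-|x|))$ for $|x|<1$. We apply (15) conditionally on $\mathbf y$.

For the split estimator, $n=J/2$ and $|a|=|\|\mathbf w\|^2/\|\mathbf w'\|^2-1|\le r_1(2+r)$. For small $c$, the bound (15) is at most $(1+\zeta)\lambda^2Jr_1^2/2$. Since $(1-\zeta_1)^{-2}\le1+\zeta$, the claim follows from (13) and (14).

For the plain estimator, $n\le2J$. On the restricted event, $\mathbf e^{\mathsf T}\mathbf w'\ge\|\mathbf w'\|/3$. Hence $|a|=|\mathbf e^{\mathsf T}(\mathbf w-\mathbf w')|/\mathbf e^{\mathsf T}\mathbf w'\le3r$. For $c\le1/6$, the bound (15) is at most $9\lambda^2Jr^2$. Together with (14), this gives the claim with $A=21$. ∎

## Appendix D: Proof of Theorem 1

We first allow either estimator and assume only $\tau\ge C\lambda\Delta$, since Appendix E needs this generality. Take $A$ and $c$ from Lemma 3, applied with $\zeta/10$ in place of $\zeta$. Put

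$$\eta=e^{-cJ},\qquad \vartheta=\frac{\lambda^2J\Delta^2}{2\Lambda^2}.$$

Let $G_+$ and $G_-$ be the larger and the smaller of $\|\mathbf w\|$ and $\|\mathbf w'\|$.

*Case 1: $AG_+<\tau$.* By Lemma 3(i), given any $U$, both messages equal $\bot$ with probability at least $1-\eta$. Keep only mass $1-\eta$ at $\bot$. This part is dominated by both laws, so $\mathcal M_\lambda\le1$.

Outside Case 1, we have $G_+\ge\tau/A$ and $G_-\ge G_+-\Delta$. Define

$$r=\frac\Delta{G_-},\qquad x=\frac{A\lambda^2Jr^2}2,\qquad \bar p=\min\Big\{1,\frac{A^2G_+^2}{\Lambda^2}\Big\}.$$

For large $C$, we have $G_+\le2G_-$ and $\lambda r\le c$. The size of the gradient cancels in the product

$$\bar p\,x\le A^3(G_+/G_-)^2\,\vartheta. \tag{16}$$

*Case 2: $AG_+\ge\tau$ and $x\le1$.* If $U>\bar p$, a transmission requires $s>AG_+$. We then argue as in Case 1, and the conditional moment is at most $1$. If $U\le\bar p$, the message is a function of $U$ and $(s,\mathbf e)$. Lemma 3(ii) then gives a part with conditional moment at most $e^x$. The total defect is at most $2\eta$, and

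$$\mathcal M_\lambda\le1+\bar p(e^x-1)\le\exp\big(\bar p\,x(1+x)\big). \tag{17}$$

Now use the split estimator with $\tau\ge C\lambda\sqrt J\Delta$. Outside Case 1, we have $x\le2A^3/C^2$ and $G_-/G_+\ge1-A/C$. For large $C$, Case 2 therefore applies. Since $A=1+\zeta/10$, we also have $A^3(G_+/G_-)^2(1+x)\le1+\zeta$. Equations (16) and (17) give (9). ∎

## Appendix E: Proof of Theorem 2

Let the datasets differ at agent $k$, and first replace its messages by ideal ones. Put
$$\lambda=1+\frac{2\log(4/\delta)}\epsilon\le\frac{5\log(1/\delta)}\epsilon.$$
We use the notation of Appendix D with $\zeta=1/2$. By (4) and (10), every floor satisfies

$$\tau\ge\Lambda\sqrt{2/(3T)}\ge C_0\lambda\Delta/7 .$$

*One round.* Condition on the past transcript and on $\mathbf x$. The floor and the law of $\mathbf x$ are the same for both datasets. Almost surely, $\|\mathbf w-\mathbf w'\|\le\Delta$ and $G_+\le\Lambda/3$.

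Let $\mathcal L,\mathcal L'$ be the two laws of the message, with $U$ now hidden. Define a charge on messages by
$$\psi(\bot)=0,\qquad \psi(s,\mathbf e)=4A^3\vartheta\Lambda^2/s^2.$$
We claim that $\mathcal L$ has a part $\tilde{\mathcal L}$ with defect $6\sqrt\eta$ such that

$$\int e^{-\psi}\Big(\frac{d\tilde{\mathcal L}}{d\mathcal L'}\Big)^\lambda d\mathcal L'\le e^{C\vartheta}. \tag{18}$$

In Cases 1 and 2, this follows from Appendix D because $\psi\ge0$. It remains to treat $AG_+\ge\tau$ and $x>1$.

Let $\pi(s)=\mathbf 1_{s\ge\tau}\min\{1,s^2/\Lambda^2\}$, and let $\tilde\mu$ be the part given by Lemma 3(ii). On transmitted messages, $\mathcal L'=\pi\mu_{\mathbf w'}$, and we take $\tilde{\mathcal L}=\pi\mathbf 1_{s\le AG_+}\tilde\mu$. This loses mass at most $3\eta$. For $s\le AG_+$, we have $\pi\le\bar p$ and $\psi\ge x$. Transmitted messages therefore contribute at most $\bar p\,e^{-x}e^x=\bar p$ to (18).

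For the message $\bot$, we need a total variation bound. Let $\tilde\mu_2$ be the part given by Lemma 3(ii) at order $2$. Then

$$\int\Big(\frac{d\tilde\mu_2}{d\mu_{\mathbf w'}}-1\Big)^2d\mu_{\mathbf w'}\le e^{2AJr^2}-1+4\eta .$$

By the Cauchy–Schwarz inequality, $\mu_{\mathbf w}$ and $\mu_{\mathbf w'}$ are within $C_1\sqrt J\,r+2\sqrt\eta$ in total variation, for an absolute constant $C_1$. When $2AJr^2>1$, this bound is trivial.

Let $p,p'$ be the two transmission probabilities. Since $0\le\pi\mathbf 1_{s\le AG_+}\le\bar p$, Lemma 3(i) gives
$$p'-p\le C_1\bar p\sqrt J\,r+3\sqrt\eta.$$
By Lemma 2, $p'\le3\|\mathbf w'\|^2/\Lambda^2\le1/3$. Set

$$\tilde{\mathcal L}(\bot)=\min\{1-p,\ 1-p'+C_1\bar p\sqrt J\,r\}.$$

This loses mass at most $3\sqrt\eta$. Since $\lambda\sqrt J\,r\le\sqrt{2x}\le2x$, the contribution of $\bot$ to (18) is at most

$$(1+2C_1\bar p\sqrt J\,r)^\lambda\le e^{4C_1\bar px}.$$

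As $x>1$, the two contributions sum to at most $e^{(4C_1+1)\bar px}$. Now (16) proves (18).

*All rounds.* Append the points $\mathbf x$ of agent $k$ to the transcript. Everything other than the messages of agent $k$ has the same conditional law under both datasets. Multiplying the conditional parts above gives a part $\tilde{\mathcal P}$ of the first transcript law $\mathcal P$. Its defect is at most $6T\sqrt\eta\le\delta/4$ for large $C_0$. Let $\mathcal P'$ be the second transcript law.

Integrate (18) from the last round to the first. By (4), the charges sum to at most $12A^3T\vartheta$ in every transcript. Hence

$$\mathcal M_\lambda(\tilde{\mathcal P},\mathcal P')\le e^{CT\vartheta}\le\exp\big(25C\log(1/\delta)/C_0^2\big)\le4/\delta$$

for large $C_0$. By Markov's inequality,
$$\tilde{\mathcal P}\big(d\tilde{\mathcal P}/d\mathcal P'>e^\epsilon\big)\le e^{-(\lambda-1)\epsilon}\cdot4/\delta=\delta/4.$$
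Thus $\mathcal P(\mathcal O)\le e^\epsilon\mathcal P'(\mathcal O)+\delta/2$ for every event $\mathcal O$.

With the fixed floor, $\tau\ge C_0\lambda\sqrt J\Delta/5$. Theorem 1 then gives (18) with $\psi=0$ and with $U$ included in the message. The same conclusion follows.

*Finite differences.* By Lemma 1, under either dataset, the actual and ideal transcripts are within $15TJP\xi\le\delta/8$ in total variation. The actual transcript therefore satisfies Definition 1 with additive term $\delta/2+(1+e)\delta/8\le\delta$. ∎

## Appendix F: Proof of Theorem 3

By Lemma 1, replacing all messages by ideal ones changes the law of the run by at most $\delta/8$ in total variation. The error in (a) is at most $LR$, and the error in (b) is at most $L^2$. Since $\varrho\ge1/N$, we have $\delta\le\min\{\varrho,\varrho^2\}$. It therefore suffices to analyze ideal messages.

Let $f_u(\boldsymbol\beta)=\mathbb Ef(\boldsymbol\beta+u_1\boldsymbol\nu_0)$. Given the past, the messages of different agents are independent. By Lemmas 2 and 4, the conditional mean of $\bar{\mathbf g}^{(t)}$ is $\nabla f_u(\boldsymbol\beta^{(t)})+\mathbf d^{(t)}$, where

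$$\mathbb E\|\mathbf d^{(t)}\|^2\le\frac{8\Lambda^2}T,\qquad \mathbb E\|\bar{\mathbf g}^{(t)}\|^2\le4L^2+\frac{2\kappa^2\Lambda^2}K\le V^2. \tag{19}$$

By (1) and the choice of $J$, for both estimators,

$$\frac\Lambda{\sqrt T}\le\frac V{\sqrt T}=\frac{2C_0L}{N\epsilon}\sqrt{J\log(1/\delta)\Big(1+\frac{2\kappa^2}K\Big)}\le CL\varrho. \tag{20}$$

*(a)* Let $\boldsymbol\beta^*$ minimize $f$ on $\mathcal W$. Since projection is nonexpansive,

$$\frac1T\sum_{t}\mathbb E\big[(\boldsymbol\beta^{(t)}-\boldsymbol\beta^*)^{\mathsf T}\bar{\mathbf g}^{(t)}\big]\le\frac{R^2}{2\alpha T}+\frac{\alpha V^2}2=\frac{RV}{\sqrt T}.$$

The function $f_u$ is convex and $0\le f_u-f\le Lu_1\sqrt P=LR\varrho$. With (19), we get

$$\mathbb Ef(\hat{\boldsymbol\beta})-f(\boldsymbol\beta^*)\le\frac{RV}{\sqrt T}+\frac{\sqrt8R\Lambda}{\sqrt T}+LR\varrho .$$

Now apply (20).

*(b)* Here $\|\nabla f_u-\nabla f\|\le Hu_1\sqrt P=L\varrho$. So the bias $\tilde{\mathbf d}^{(t)}$ of $\bar{\mathbf g}^{(t)}$ relative to $\nabla f$ has second moment at most $CL^2\varrho^2$. Smoothness gives

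$$\mathbb Ef(\boldsymbol\beta^{(t+1)})\le\mathbb Ef(\boldsymbol\beta^{(t)})-\frac\alpha2\mathbb E\|\nabla f(\boldsymbol\beta^{(t)})\|^2+\frac\alpha2\mathbb E\|\tilde{\mathbf d}^{(t)}\|^2+\frac{H\alpha^2V^2}2 .$$

Summing over $t$ bounds the average squared gradient by $2V\sqrt{2HF/T}+CL^2\varrho^2$. Now apply (20).

With the fixed floor, the only change is that the first bound in (19) becomes $4\Lambda^2\log(1/\delta)/T$. ∎

## Appendix G: Proof of Theorem 4

*(a)* Let $n=\lfloor\log(1/\delta)/(4\epsilon)\rfloor$, so that $1\le n\le N$. Let the local datasets $\mathcal D^\pm$ consist of $n$ losses $\pm L\beta_1$ and $N-n$ zero losses. Use the same coins in all the runs considered below.

Let $E_k^\pm$ be the event that agent $k$, holding $\mathcal D^\pm$ and receiving only $\bot$, ever sends a message other than $\bot$. If all other agents have zero losses, this is exactly the event that the transcript contains such a message. That event has probability zero when agent $k$ also has zero losses. Applying Definition 1 a total of $n$ times gives

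$$\Pr[E_k^\pm]\le\delta\sum_{i<n}e^{i\epsilon}\le N\delta^{3/4}\le\frac1{4K}.$$

The last step uses $KN\le\delta^{-1/2}$ and $\delta\le1/256$.

With probability at least $1/2$, none of these $2K$ events occurs. The network in which every agent holds $\mathcal D^+$ then has the same transcript as the network in which every agent holds $\mathcal D^-$. For any common output, the two excess risks sum to $nLR/N$. One of the two expected excess risks is therefore at least $nLR/(4N)$.

If $\delta=0$, take $n=N$. All the events $E_k^\pm$ have probability zero, and the risk is at least $LR/2$.

*(b)* We use the following case of [17, Theorem 1.1]. For a sufficiently small constant $c_1\le1/40$, let $P\ge C\log(1/\delta)$, $n=\lfloor c_1\sqrt{P\log(1/\delta)}/\epsilon\rfloor$, and $\delta\le n^{-2}$. Then every $(\epsilon,\delta)$-differentially private estimator of the mean of $n$ vectors in $\{\pm1\}^P$ has expected $\ell_1$ error greater than $P/10$ on some input. Our hypotheses give $n\le N/40$ and $\delta\le n^{-2}$.

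Rescale the records to $\{\pm P^{-1/2}\}^P$. The worst-case mean squared error is then at least $1/100$. There are finitely many inputs, and the error vectors of private estimators form a convex set. By the separating hyperplane theorem, there is a prior under which every private estimator has mean squared error at least $1/100$. Averaging this prior with its negative preserves that property and makes the prior symmetric.

Give each agent $n$ records drawn from this prior, independently across agents, and $N-n$ zero vectors. Let $\mathbf a_k$ be the mean of the first $n$ records of agent $k$, and let $\mathbf a=\frac1K\sum_k\mathbf a_k$. The transcript is private in the data of each agent, so

$$\mathbb E\|\mathbf a_k-\mathbb E[\mathbf a_k\mid\Pi]\|^2\ge1/100 .$$

Each message is a function of the past transcript and of one agent's data and coins. By induction over the messages, the data and coins of different agents remain independent given $\Pi$. Conditional variances therefore add. Every estimator of $\mathbf a$ from $\Pi$ has root mean squared error at least $1/(10\sqrt K)$.

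Let $\mathbf a^*$ be the projection of $\mathbf a$ onto the centered ball of radius $\rho=40/\sqrt K$. The $\mathbf a_k$ are independent, centered, and of norm at most one, so $\mathbb E\|\mathbf a\|^4\le3/K^2$. Hence
$$\mathbb E\|\mathbf a-\mathbf a^*\|^2\le\mathbb E\|\mathbf a\|^4/\rho^2\le3/(1600K).$$
By the triangle inequality, every estimator of $\mathbf a^*$ has mean squared error at least $1/(400K)$.

Finally, put $B=Ln/(2N)$ and $\gamma=2B\rho/R$. Let $q(\boldsymbol\beta)=\frac\gamma2\|\boldsymbol\beta\|^2$ on $\mathcal W$, and $q(\boldsymbol\beta)=\frac{\gamma R}2(\|\boldsymbol\beta\|-R/4)$ elsewhere. Since $\gamma R/2=B\rho\le L/2$, the loss

$$\ell(\boldsymbol\beta;\mathbf z)=q(\boldsymbol\beta)-\tfrac L2\mathbf z^{\mathsf T}\boldsymbol\beta$$

is convex and $L$-Lipschitz. On $\mathcal W$, the network objective is $\frac\gamma2\|\boldsymbol\beta\|^2-B\mathbf a^{\mathsf T}\boldsymbol\beta$, with minimizer $B\mathbf a^*/\gamma$. By strong convexity, the expected excess risk is at least

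$$\frac\gamma2\cdot\frac{B^2}{\gamma^2}\cdot\frac1{400K}=\frac{BR}{64000\sqrt K}\ge\frac{cLR}{N\epsilon}\sqrt{\frac{P\log(1/\delta)}K}.\qquad∎$$
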